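# Multilevel Spatial Density Estimation on Arbitrary Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an $\mathbb R^d$-valued random field on $\mathbb R^N$ whose marginal density is Hölder of order $r$. Suppose that its centred bivariate densities have Hölder norms of order $a\in(0,r]$ bounded by a known nonincreasing function of the distance, which tends to infinity at zero. For every fixed bounded observation set, we determine the minimax pointwise mean square error, up to constants that depend neither on the set nor on that function. The variance term is a sum of reciprocal capacities, one for each dyadic bandwidth. It is attained by weighting the sites differently at each bandwidth. We also determine the best risk of kernel estimators with a single deterministic system of weights, and show that it can be larger by a polynomial factor. As a consequence, we characterize the periodic observation patterns that allow the parametric rate. For a class containing the Ornstein–Uhlenbeck process, some of these patterns are countable.

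***Index Terms* — Density estimation, Random field, Minimax risk, Capacity, Irregular design, Percolation.**

***Mathematics Subject Classification*: 62G07, 62M40, 62C20.**

## 1 Introduction

Spatial data come from stations, boreholes, flight lines and intensively mapped plots, often from several of these at once. Neither the number of sites nor the volume covered measures what such a survey says about the marginal density $f$ of the field. This paper identifies the quantity that does.

The existing optimality theory concerns windows and grids. Castellana and Leadbetter [9] discovered that a path observed on $[0,T]$ can give a density estimator with variance of order $1/T$. Bosq [7], Blanke and Bosq [5] and Blanke and Pumo [6] studied this parametric rate, the intermediate minimax rates, and the sampling steps that preserve them. Our starting point is the paper of Biau [4]. He obtained the parametric rate for fields observed on a rectangle, and found the grid step at which the kernel estimator retains it. For diffusions, Amorino and Gloter proved minimax bounds under continuous observation [1] and, in dimension one, under equidistant high-frequency observation [2]. Butucea and Neumann [8] had treated a fixed step.

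For irregularly placed sites, kernel estimators have been analysed by El Machkouri [10] and by Lu and Tjøstheim [13]. In geostatistics, clustered sites are commonly given smaller weights (Journel [12]). These works leave open whether a kernel estimator, however weighted, makes full use of an irregular survey.

We answer this question for deterministic bounded designs and pointwise quadratic loss. The model is that of [4, Section 5], in which a function of the distance bounds the centred bivariate densities, except that we bound a Hölder norm of order $a\in(0,r]$ and require no integrability. Each bandwidth $2^{-j}$ then defines an energy $I_j(\mu)$ for probability measures $\mu$ on the observation set. We prove that the minimax risk and the best risk of weighted kernel estimators have the respective orders

$$\inf_J\Big\{2^{-2rJ}+\sum_{j\le J}\inf_\mu I_j(\mu)\Big\}\qquad\text{and}\qquad \inf_J\Big\{2^{-2rJ}+\inf_\mu\sum_{j\le J} I_j(\mu)\Big\}.$$

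The two agree on cubes and regular grids, but they can differ polynomially elsewhere. For dependence of Gaussian type, and $a$ large enough, the first is governed by packing numbers and the second by a Riesz capacity. In that setting two surveys together can be polynomially better than either alone, and a countable pattern can give the same rate as a full window. Weighted kernel estimators achieve neither gain.

Several tools are borrowed. The telescoping form of our estimator is that of multilevel Monte Carlo (Giles [11]). The lower bounds rest on Lyons's theorem for percolation on trees [15], [3], and on the comparison of tree and Euclidean energies, as in Pemantle and Peres [16]. Poisson clouds whose avoidance probabilities are given by a capacity are familiar from Sznitman's random interlacements [17]. To control covariances between bandwidths, we use the doubling measures of Vol'berg and Konyagin [19].

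Section 2 sets out the model and Section 3 states the main theorems. Section 4 deals with parametric rates and Section 5 with sampling. All proofs are in Section 6.

## 2 Notations and assumptions

**The model.** Euclidean norms are written $|\cdot|$, and $B(x,s)$ is a closed ball. For $s>0$, let $\underline s$ be the largest integer strictly below $s$. We write $\|\varphi\|_s$ for the maximum of the supremum norms of the derivatives of $\varphi$ of order at most $\underline s$ and the $(s-\underline s)$-Hölder constants of those of order $\underline s$. The supremum norm is $\|\varphi\|_0$.

Fix $r,L>0$ and $0\le a\le r$. A *profile* is a nonincreasing function $\pi:(0,\infty)\to[0,\infty)$ with $\pi(0+)=\infty$. We put $\pi(0)=\infty$. Let $\mathcal Z_a$ be the class of $\mathbb R^d$-valued fields $(Z_x,x\in\mathbb R^N)$ such that:

- all the $Z_x$ have the same density $f$, and $\|f\|_r\le L$;
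- for $x\ne y$, the function $g_{x,y}=f_{(Z_x,Z_y)}-f\otimes f$ exists and

$$\sup_{z'\in\mathbb R^d}\|g_{x,y}(z',\cdot)\|_a\le\pi(|x-y|).\tag{2.1}$$

The subclass $\mathcal Z_a^*$ consists of the fields that are also strictly stationary, isotropic, and have continuous paths. **We assume $a>0$ except in Proposition 3.1.**

Unless stated otherwise, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $N,d,r,a,L$.

**Gaussian profiles.** For $0<H\le1$, $\gamma>N$ and $C_0>0$, consider

$$\pi(u)=C_0u^{-H(d+a)}\quad(u\le1),\qquad \pi(u)=C_0u^{-\gamma}\quad(u>1).\tag{2.2}$$

Suppose that $Z$ has $d$ independent standard Gaussian components with correlation $\varrho(|x-y|)$, where $1-\varrho(u)^2$ is at least a positive multiple of $\min(1,u^{2H})$ and $\varrho(u)=O(u^{-\gamma})$. Then $Z\in\mathcal Z_a$ for this profile when $C_0$ and $L$ are large.

Indeed, its bivariate density is $\phi(z')s^{-d}\phi((z-\varrho z')/s)$, where $s^2=1-\varrho^2$ and $\phi$ is the standard normal density. In the norm of (2.1) this is $O(s^{-d-a})$, and its derivative in $\varrho$ is bounded when $s$ stays away from zero. The Ornstein–Uhlenbeck process corresponds to $N=1$ and $H=1/2$.

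**Energies.** Let $E\subset\mathbb R^N$ be nonempty and bounded. For a bounded nonincreasing $k:[0,\infty)\to[0,\infty)$, set

$$I_k(\mu)=\iint k(|x-y|)\,\mu(dx)\mu(dy),\qquad e(k,E)=\inf_\mu I_k(\mu).$$

The infimum is over finitely supported probability measures on $E$, and $1/e(k,E)$ is the $k$-capacity of $E$. Allowing all Borel probability measures on a Borel set $E$ changes nothing: the empirical measure of $n$ independent draws from $\mu$ has mean energy at most $I_k(\mu)+k(0)/n$.

For integers $j\ge0$, define

$$\Phi_j(t)=\min(2^{jd},2^{-ja}t),\qquad k_j=\Phi_j\circ\pi,\qquad I_j=I_{k_j},\qquad v_j(E)=e(k_j,E).$$

**Estimators and risks.** Fix a bounded, compactly supported $K$ with integral one whose moments of orders $1,\dots,\lceil r\rceil$ vanish. Put $K_j=2^{jd}K(2^j\cdot)$, $D_0=K_0$ and $D_j=K_j-K_{j-1}$. Given finitely supported probability measures $\mu_0,\dots,\mu_J$ on $E$, the *multilevel estimator* is

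$$\hat f(z)=\sum_{j=0}^J\sum_x\mu_j(x)\,D_j(z-Z_x).\tag{2.3}$$

When all the $\mu_j$ coincide, it is a weighted kernel estimator with bandwidth $2^{-J}$.

Fix $z\in\mathbb R^d$. The minimax risk is

$$R(E)=\inf_{\tilde f}\sup_{Z\in\mathcal Z_a}\mathbf E\big(\tilde f-f(z)\big)^2,$$

where $\tilde f$ ranges over the measurable functions of $(Z_x,x\in E)$. We define $R^{\rm ker}(E)$ by restricting the infimum to

$$\tilde f=\sum_{x\in F}w(x)\varphi(Z_x).\tag{2.4}$$

Here $F\subset E$ is finite, the real weights $w(x)$ sum to one, $\varphi$ is bounded and Borel, and all three are deterministic. This allows any bounded kernel, any bandwidth, and negative weights.

## 3 Minimax quadratic error

**Theorem 3.1 (MINIMAX RISK)** *Let $0<a\le r$. For every profile $\pi$ and every nonempty bounded $E\subset\mathbb R^N$,*

$$R(E)\asymp\inf_{J\ge0}\Big\{2^{-2rJ}+\sum_{j=0}^Jv_j(E)\Big\}.\tag{3.1}$$

*The upper bound is attained, uniformly in $z$, by an estimator (2.3). The lower bound already holds over $\mathcal Z_a^*$.*

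The constants do not depend on $E$ or $\pi$. The result therefore covers any mixture of infill and increasing-domain asymptotics, as well as long-range dependence.

**Theorem 3.2 (KERNEL RISK)** *Under the same assumptions,*

$$R^{\rm ker}(E)\asymp\inf_{J\ge0}\big\{2^{-2rJ}+e(k_0+\dots+k_J,E)\big\},\tag{3.2}$$

*and again the lower bound holds over $\mathcal Z_a^*$.*

Summing two geometric progressions gives

$$k_0+\dots+k_J\asymp\min\big(2^{Jd},\ \pi,\ \pi^{d/(d+a)}\big).\tag{3.3}$$

A kernel estimator thus needs one measure that is well spread at all scales, whereas (2.3) may take each scale from a different part of $E$. Some smoothness of the bivariate densities is necessary for this gain.

**Proposition 3.1** *Let $a=0$. For every profile and every nonempty bounded $E$,*

$$R(E)\asymp R^{\rm ker}(E)\asymp\inf_{J\ge0}\{2^{-2rJ}+v_J(E)\}.$$

For Gaussian profiles with enough smoothness, the capacities in (3.1) can be computed. Let $\mathcal N(E,s)$ be the largest number of points of $E$ at mutual distances at least $s$.

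**Corollary 3.1** *Let $\pi$ be given by (2.2), with $0<a\le r$ and $H(d+a)>N$. Then, with constants depending also on $H,\gamma,C_0$,*

$$v_j(E)\asymp\frac{2^{jd}}{\mathcal N(E,2^{-j/H})},\qquad R(E)\asymp\inf_{J\ge0}\Big\{2^{-2rJ}+\sum_{j=0}^J\frac{2^{jd}}{\mathcal N(E,2^{-j/H})}\Big\}.$$

**Remark 1.** The weights in (2.3) use the knowledge of $\pi$, $a$ and $r$. The least favourable fields depend on $E$. We make no claim of optimality over smaller classes, such as Gaussian or Markov fields.

## 4 Parametric rates

Let $S\subset[0,1]^N$ be nonempty and compact, and repeat it periodically:

$$E_T=S+\{1,\dots,T\}^N.$$

We ask when this pattern yields the parametric rate $T^{-N}$, which is obtained in [4] from a full window.

**Theorem 4.1 (PARAMETRIC RATE)** *Fix $0<a\le r$, a profile $\pi$ and a pattern $S$, and let $T\to\infty$.*

(1) *$R(E_T)=O(T^{-N})$ if and only if*

$$\int_1^\infty u^{N-1}\pi(u)\,du<\infty\qquad\text{and}\qquad\sum_{j\ge0}v_j(S)<\infty.$$

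(2) *$R^{\rm ker}(E_T)=O(T^{-N})$ if and only if the same integral is finite and $S$ carries a Borel probability measure $\mu$ with*

$$\iint\pi(|x-y|)^{d/(d+a)}\mu(dx)\mu(dy)<\infty.$$

For the profile (2.2), condition (2) says that $S$ has positive Riesz capacity of order $Hd$. If $S$ is a cube of dimension $m\ge1$, formula (6.1) below shows that both conditions reduce to $m>Hd$. Thus parallel lines at unit spacing suffice when $d=1$ and $H<1$.

When $H(d+a)>N$, Corollary 3.1 turns condition (1) into

$$\int_0^1\frac{ds}{s^{1+Hd}\,\mathcal N(S,s)}<\infty.$$

This holds whenever the lower box dimension of $S$ exceeds $Hd$, whatever its Hausdorff dimension.

**Example.** Take $N=d=1$, $H=1/2$ and $a=r=2$, with constants large enough for the class to contain the Ornstein–Uhlenbeck process. Let

$$S=\{0\}\cup\{m^{-1/2}:m=1,2,\dots\}.$$

Then $\mathcal N(S,s)\asymp s^{-2/3}$ for $s\le1$, so $R(E_T)=O(1/T)$. On the other hand, every probability measure on $S$ has an atom, so $R^{\rm ker}(E_T)$ is not $O(1/T)$. Since $E_T$ is countable, the process almost surely never takes the value $z$ on it. The parametric rate here is therefore not produced by a local time.

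## 5 Sampling

The first consequence is that regular grids are optimal among all fixed designs and all estimators.

**Corollary 5.1** *Let $0<a\le r$, let $\pi$ be any profile, and put $G=\{\delta,2\delta,\dots,n\delta\}^N$ and $T=n\delta$. Then*

$$R(G)\asymp R^{\rm ker}(G)\asymp R([0,T]^N)+n^{-2rN/(2r+d)}.$$

*Every set $E\subset[0,T]^N$ with $n^N$ points satisfies $R(E)\ge cR(G)$.*

When the risk of the window has order $T^{-N}$, the two terms balance at $\delta\asymp T^{-d/(2r)}$. This is the step found for the kernel estimator in [4, Theorem 5.1].

The second consequence concerns a design that the statistician has not chosen: a sparse network together with one fully mapped plot.

**Corollary 5.2** *Let $\pi$ be given by (2.2), with $0<a\le r$ and $Hd<N<H(d+a)$. Let $E_1$ consist of $M$ sites at mutual distances at least one, and let $E_2$ be a cube of volume $V\in[1,M]$. With constants depending also on $H,\gamma,C_0$, we have $R(E_1)\asymp M^{-2r/(2r+d)}$, $R(E_2)\asymp V^{-1}$, and*

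$$R^{\rm ker}(E_1\cup E_2)\asymp\min\Big\{M^{-2r/(2r+d)},\ \frac1V\Big\},$$

$$R(E_1\cup E_2)\asymp\min\Big\{M^{-2r/(2r+d)},\ \frac1M\Big(\frac MV\Big)^{Hd/N}\Big\}.$$

In the class of the preceding example, take $V=M^{4/5}$. Each survey alone gives the rate $M^{-4/5}$, and so does the best weighted kernel estimator based on both. The multilevel estimator gives $M^{-9/10}$, and this is optimal.

## 6 Proofs

For finite measures $\mu,\mu'$ and $s\ge0$, write

$$A_s(\mu,\mu')=\mu\otimes\mu'\{|x-y|\le s\},\qquad A_s(\mu)=A_s(\mu,\mu).$$

**Lemma 6.1** *Let $\lambda\ge1$. The following hold with $C$ depending only on $N$ and $\lambda$.*

(1) *If $Q$ runs over a grid of cubes of side $b$, then $\sum_Q\mu(Q)^2\le A_{\sqrt Nb}(\mu)$ and $A_{\lambda b}(\mu,\mu')^2\le C\sum_Q\mu(Q)^2\sum_Q\mu'(Q)^2$.*

(2) *$A_{\lambda s}(\mu,\mu')^2\le CA_s(\mu)A_s(\mu')$.*

(3) *For nonincreasing $k\ge0$, we have $I_{k(\cdot/\lambda)}(\mu)\le CI_k(\mu)$. The mutual $k$-energy of $\mu$ and any translate of $\mu$ is at most $CI_k(\mu)$.*

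**Proof.** Each cube has diameter $\sqrt Nb$ and is within distance $\lambda b$ of boundedly many cubes. The Cauchy–Schwarz inequality gives (1), and (2) follows with $b=s/\sqrt N$. For $s=0$, apply Cauchy–Schwarz to the atoms.

For (3), write $k=\int_0^\infty\mathbf 1\{k>t\}\,dt$. Each nonempty set $\{k>t\}$ lies between $[0,s/2]$ and $[0,s]$ for some $s$, or is the whole half-line. Now apply (2). ∎

Part (1) shows that $v_j(E)>0$, since $E$ is bounded and $k_j\ge1$ near zero. If $S$ is an $m$-dimensional cube of side $T$, it also gives $A_s(\mu)\ge c\min(1,s/T)^m$ for every probability measure on $S$. The uniform measure satisfies the reverse bound. Integrating over the level sets of $k$, we get

$$e(k,S)\asymp I_k(\text{uniform})\asymp T^{-m}\int_0^Tu^{m-1}k(u)\,du.\tag{6.1}$$

We shall also use the inequality

$$\sum_{j,l}\min\big(\Phi_j(t),\Phi_l(t)\big)y_jy_l\le C\sum_j\Phi_j(t)y_j^2\qquad(0\le t\le\infty,\ y_j\ge0).\tag{6.2}$$

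For $t>0$, the numbers $\Phi_j(t)$ first increase with ratio $2^d$ and then decrease with ratio $2^{-a}$. Hence the symmetric matrix $\min(\Phi_j,\Phi_l)/\sqrt{\Phi_j\Phi_l}$ has bounded row sums, which proves (6.2).

### Proof of the upper bounds in Theorems 3.1 and 3.2

By Taylor's formula, the bias of (2.3) is $|K_J*f(z)-f(z)|\le C2^{-rJ}$. Likewise $\|D_l*\varphi\|_0\le C2^{-la}\|\varphi\|_a$.

Consider the covariance of $D_j(z-Z_x)$ and $D_l(z-Z_y)$. The $D_j$ are bounded in $L^1$, so (2.1) bounds its absolute value by $C2^{-la}\pi(|x-y|)$. It is also at most $2\|D_j\|_0\,\mathbf E|D_l(z-Z_y)|\le C2^{jd}$. Exchanging the two variables gives the two symmetric bounds. Therefore

$$\operatorname{Var}\hat f(z)\le C\,\mathcal Q(\mu_0,\dots,\mu_J),\qquad \mathcal Q=\sum_{j,l=0}^J\iint\min(k_j,k_l)(|x-y|)\,\mu_j(dx)\mu_l(dy).$$

If all the $\mu_j$ equal $\mu$, then (6.2) gives $\mathcal Q\le C\sum_jI_j(\mu)$. This is the upper bound in (3.2). The upper bound in (3.1) follows by applying the next proposition to near-minimizers of the $I_j$.

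**Proposition 6.1** *Let $\mu_0,\dots,\mu_J$ be probability measures on a finite set $F\subset\mathbb R^N$. There are probability measures $\tilde\mu_j$ on $F$ such that $\mathcal Q(\tilde\mu_0,\dots,\tilde\mu_J)\le C\sum_jI_j(\mu_j)$.*

**Proof.** *Scales.* On each interval $(2^{i-1},2^i]$, replace $\pi$ by $\pi(2^{i-1})$ rounded up to an integer power of two, leaving zero unchanged. The new profile lies between $\pi(u)$ and $2\pi(u/2)$. By Lemma 6.1(3), it suffices to treat this profile.

Let $t_1<\dots<t_n<t_{n+1}=\infty$ be the positive values of $\pi(|x-y|)$ on $F\times F$. For $i\le n$, let $s_i$ be the least power of two that bounds all distances giving the value $t_i$. Put $s_i=0$ for $i>n$. Then $\pi(s_i)=t_i$ and $s_{i+1}\le s_i/2$. For $i\le n$, the distances giving $t_i$ lie in $(s_{i+1},s_i]$. Set

$$F_i=\{x\in F:\ \pi(|x-y|)=t_i\text{ for some }y\in F\}.$$

Group the pairs $(x,y)$ according to the value of $\pi$. Lemma 6.1(2) and (6.2) give, for any measures $\tilde\mu_j$ on $F$,

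$$\mathcal Q(\tilde\mu_0,\dots,\tilde\mu_J)\le C\sum_j\sum_{i=1}^{n+1}\Phi_j(t_i)\,A_{s_i}(\tilde\mu_j|_{F_i}).\tag{6.3}$$

*A reference measure.* By the theorem of Vol'berg and Konyagin [19] (see also [14]), every compact $F\subset\mathbb R^N$ carries a probability measure $\sigma$ such that $\sigma(B(x,2s))\le D\sigma(B(x,s))$ for $x\in F$ and $s>0$, with $D$ depending only on $N$. In our finite setting, $\sigma$ charges every point.

Let $x\in F_i$ with $2\le i\le n$, and choose $y\in F$ with $u=|x-y|\in(s_{i+1},s_i]$. The balls $B(y,u/2)$ and $B(x,s_{i+2})$ are disjoint subsets of $B(x,s_{i-1})$, and the second lies in $B(y,2u)$. Hence

$$\sigma(B(x,s_{i-1}))\ge(1+D^{-2})\,\sigma(B(x,s_{i+2})).$$

Along the indices $i$ for which $x\in F_i$, the masses $\sigma(B(x,s_i))$ therefore drop by a fixed factor every three steps. For every $i_0$ and $x\in F$, it follows that

$$\sum_{i>i_0:\ x\in F_i}\sigma(B(x,s_i))\le C\sigma(B(x,s_{i_0})).\tag{6.4}$$

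*The new weights.* Fix $j$ and write $\mu=\mu_j$. Let $i_0$ be the least $i$ with $\Phi_j(t_i)=2^{jd}$, and put $s=s_{i_0}$. Define

$$\tilde\mu=\sum_x\mu(x)\,\frac{\sigma|_{B(x,s)}}{\sigma(B(x,s))}.$$

Mass is moved by at most $s$. So for $i\le i_0$ we have $A_{s_i}(\tilde\mu)\le A_{3s_i}(\mu)\le CA_{s_i}(\mu)$. The numbers $\Phi_j(t_i)$, $i<i_0$, at least double at each step, and $u\le s_i$ implies $t_i\le\pi(u)$. Consequently

$$\sum_{i\le i_0}\Phi_j(t_i)A_{s_i}(\tilde\mu)\le C\sum_{i\le i_0}\Phi_j(t_i)A_{s_i}(\mu)\le 3CI_j(\mu).$$

It remains to treat $i>i_0$. By doubling, for $x\in F$ and $y\in F\cap B(x,s)$,

$$\tilde\mu(y)\le D^2\,\sigma(y)\,\frac{\mu(B(x,2s))}{\sigma(B(x,s))}.$$

Together with (6.4), this yields

$$\sum_{i>i_0}A_{s_i}(\tilde\mu|_{F_i})\le C\sum_x\tilde\mu(x)\,\mu(B(x,2s))\le CA_{3s}(\mu)\le C2^{-jd}I_j(\mu).$$

Inserting both estimates in (6.3) completes the proof. ∎

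### Construction of the least favourable fields

By translation, take $z=0$. Fix $J\ge1$. A vector $\theta\in[0,\infty)^J$ is *admissible* if $\sum_j\theta_j\le c_12^{-rJ}$, where $c_1\le1/2$ is a small constant fixed below.

We build a random label field with values in $\{0,\dots,J\}$. A large label at $x$ will force $Z_x$ to be close to zero.

**Densities.** Let $\chi$ be smooth and radially nonincreasing on $\mathbb R^d$, equal to one on $B(0,1/2)$ and to zero outside $B(0,1)$. Choose $R_0\ge2$ so large that the probability density $f_0=c_0\chi(\cdot/R_0)$ satisfies $\|f_0\|_r\le L/2$. Put $f_j=c_0\chi(2^j\cdot)$ for $1\le j\le J$, and $f_{J+1}=0$. Let $\bar P_j=\int f_j$, so that $\bar P_j=(2^jR_0)^{-d}$ for $1\le j\le J$. Define probability densities $q_j$ and functions $\psi_j$ by

$$q_j=\frac{f_j-f_{j+1}}{\bar P_j-\bar P_{j+1}}\quad(0\le j\le J),\qquad \psi_j=\sum_{l=j}^J\bar P_l(q_l-q_{l-1})=f_j-\bar P_jq_{j-1}\quad(1\le j\le J).$$

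The function $\psi_1$ is fixed and smooth. For $j\ge2$, we have $\psi_j=\psi(2^j\cdot)$, where $\psi$ is a fixed smooth function, constant on $B(0,1/2)$ and zero outside $B(0,2)$. Thus

$$\psi_j(0)=c_0,\qquad\|\psi_j\|_s\le C2^{js}\ \ (s=0,a,r),\qquad\Big\|\sum_jy_j\psi_j\Big\|_a\le C\max_j2^{ja}|y_j|.\tag{6.5}$$

To check the last bound, suppose $|y_j|\le2^{-ja}$ and put $b=a-\underline a$. Derivatives of order at most $\underline a$ are bounded by geometric series. If $b<1$, use $\sum_j2^{-jb}\min(1,2^jh)\le Ch^b$ for the Hölder constant. If $b=1$, the derivatives of order $a$ of the terms are bounded, and their supports have bounded overlap.

**A random tree.** Let $\Lambda\ge1$ be a constant fixed below. Put

$$b_i=2^ib_0,\qquad\pi_i=\pi(2\sqrt Nb_i)/\Lambda,$$

with $b_0$ so small that $\pi_0\ge2^{J(d+a)}$. Choose $n'\ge0$ with $b_{n'}\ge\operatorname{diam}E$. Let $n$ be the largest $i\le n'$ with $\pi_i>0$, and reset $\pi_i=0$ for $i>n$.

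Take nested dyadic grids of sides $b_0,\dots,b_n$, called levels $0,\dots,n$. Apply to them a uniform shift in $[0,b_n)^N$, and then a uniform orthogonal transformation. The law of this tree of cubes is invariant under Euclidean motions.

Let $\tau(x,y)=\pi_i$ if $i$ is the lowest level at which $x$ and $y$ share a cube, and $\tau(x,y)=0$ if there is none. Then

$$\tau(x,y)\le\pi(2|x-y|)/\Lambda.\tag{6.6}$$

There is a converse for energies. Let $E'=\bigcup_{x\in E}B(x,b_0)$, and let $\mu$ be a finitely supported probability measure on $E'$. Obtain $\mu'$ by moving each atom outside $E$ into $E$, by a distance at most $b_0$. For every position of the tree,

$$\iint\Phi_j(\tau)\,d\mu\,d\mu\ge \frac c\Lambda\, I_j(\mu'),\qquad 1\le j\le J.\tag{6.7}$$

Indeed, by Lemma 6.1(1), the left side equals

$$\sum_{i=0}^n\big(\Phi_j(\pi_i)-\Phi_j(\pi_{i+1})\big)\sum_{Q\text{ of level }i}\mu(Q)^2\ \ge\ c\sum_{i=0}^n\big(\Phi_j(\pi_i)-\Phi_j(\pi_{i+1})\big)A_{4\sqrt Nb_i}(\mu').$$

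In the last sum, a pair at distance $u\le\operatorname{diam}E$ receives the weight $\Phi_j(\pi_i)$, where $i\le n'$ is the least index with $u\le4\sqrt Nb_i$. This weight is $2^{jd}$ if $i=0$. Otherwise $u>2\sqrt Nb_i$, and it is at least $k_j(u)/\Lambda$. This proves (6.7).

**Random sets.** We work conditionally on the tree. For $t\ge0$, let $\ell(t)$ be the largest $j\in\{1,\dots,J\}$ with $2^{j(d+a)}\le t$, or zero if there is none. Set

$$\rho_j(t)=\min\big(1,\ 2^{-ja}t,\ 2^{-ja}t^{a/(d+a)}\big).$$

Writing $\ell=\ell(t)$, we have for $1\le j\le J$

$$\rho_j(t)=1\ \ (j\le\ell),\qquad\rho_j(t)\le2^{-a(j-\ell-1)}\ \ (j>\ell),\qquad 2^{d\min(j,\ell)}\rho_j(t)\asymp\Phi_j(t).\tag{6.8}$$

For $j>\ell$, the last relation holds because $\Phi_j(t)=\rho_j(t)\max(1,t^{d/(d+a)})$, and this maximum lies in $[2^{\ell d},2^{(\ell+1)d}]$.

Inside a cube of level $n$, keep each cube of level $i<n$ independently with probability $\rho_j(\pi_{i+1})/\rho_j(\pi_i)$. The points all of whose cubes are kept form a random set $\Gamma$, called a *grain*. Let $\nu_j$ be the sum of the laws of $\Gamma$ over all cubes of level $n$, divided by $\rho_j(\pi_n)$. The products telescope, and $\rho_j(\pi_0)=1$, so

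$$\nu_j\{x\in\Gamma\}=1,\qquad\nu_j\{x,y\in\Gamma\}=\rho_j(\tau(x,y)).$$

For admissible $\theta$, put $P_0=1$ and

$$P_j=\bar P_j(1+\theta_1+\dots+\theta_j),\qquad p_j=P_j/P_{j-1},\qquad\lambda_j=-\log(1-p_j).$$

A bar denotes the value at $\theta=0$. Note that

$$(2R_0)^{-d}\le\bar p_j\le p_j\le\bar p_j(1+\theta_j)\le3/4.$$

Let $\Xi_j$ be the union of the grains of a Poisson process with intensity $\lambda_j\nu_j$, independently for $j=1,\dots,J$. Then $\mathbf P(x\in\Xi_j)=p_j$. Define

$$W_0=\mathbb R^N,\qquad W_j=\Xi_1\cap\dots\cap\Xi_j,\qquad\kappa(x)=\max\{j:x\in W_j\}.$$

In the *ideal model*, observations $Y_x$ at distinct sites are independent given $\kappa$ and the tree, with densities $q_{\kappa(x)}$.

**Lemma 6.2** *The constants $c_1$ and $\Lambda$ can be chosen, depending only on $N,d,r,a,L$, so that the following hold for every admissible $\theta$.*

(1) *$Y_x$ has density $f^\theta=f_0+\sum_j\theta_j\psi_j$, and $\|f^\theta\|_r\le3L/4$.*

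(2) *The centred density $g^\theta_{x,y}$ of $(Y_x,Y_y)$ satisfies $\sup_{z'}\|g^\theta_{x,y}(z',\cdot)\|_a\le\pi(2|x-y|)/2$.*

(3) *If $\mathbf P_\theta$ is the law of $\kappa|_{E'}$, then $\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_\theta)\le C\sum_{j=1}^J\theta_j^2/v_j(E)$.*

**Proof of (1).** We have

$$q_{\kappa(x)}=q_0+\sum_{j=1}^J\mathbf 1\{x\in W_j\}(q_j-q_{j-1}).\tag{6.9}$$

Taking expectations gives $f^\theta$, for every position of the tree. By (6.5), $\|f^\theta\|_r\le L/2+Cc_1$, which is at most $3L/4$ for small $c_1$.

**Proof of (2).** Given the tree, and with $\rho=\rho_j(\tau(x,y))$, the Poisson avoidance formula gives

$$\beta_j:=\frac{\mathbf P(x,y\in\Xi_j)}{p_j^2}=1+\frac{(1-p_j)^2}{p_j^2}\big(e^{\lambda_j\rho}-1\big).$$

By convexity, $1+\rho/16\le\beta_j\le1+\rho/p_j$. Also $\beta_j=1/p_j$ when $\rho=1$.

Put $\Pi_m=\beta_1\cdots\beta_m$ and $\Pi_0=1$. The first two relations in (6.8) show that $\Pi_{m-1}\asymp2^{d\min(m,\ell(\tau))}$. The third then gives

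$$\Delta_m(x,y):=\Pi_m-\Pi_{m-1}=\Pi_{m-1}(\beta_m-1)\asymp\Phi_m(\tau(x,y)).\tag{6.10}$$

Moreover, $\Delta_m$ is a nondecreasing function of $\tau$.

The indicators of $\{x\in W_j\}$ and $\{y\in W_l\}$ have covariance $P_jP_l(\Pi_{\min(j,l)}-1)$. By (6.9), for all $x,y$, including $x=y$,

$$\operatorname{Cov}\big(q_{\kappa(x)}(z'),q_{\kappa(y)}(z'')\mid\text{tree}\big)=\sum_{m=1}^J\Delta_m(x,y)\,G_m(z')G_m(z''),\tag{6.11}$$

where

$$G_m=\sum_{j\ge m}P_j(q_j-q_{j-1})=(1+\theta_1+\dots+\theta_m)\psi_m+\sum_{j>m}\theta_j\psi_j.$$

The $G_m$ are uniformly bounded. Since $a\le r$, the last sum has $\|\cdot\|_a$-norm at most $C$. Since $\Delta_m\le C2^{-ma}\tau$, (6.5) shows that (6.11) has $\|\cdot\|_a$-norm at most $C\tau$ as a function of $z''$. This constant does not depend on $\Lambda$.

The conditional marginal does not depend on the tree, so $g^\theta_{x,y}$ is the expectation of (6.11). Use (6.6) and take $\Lambda$ large.

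**Proof of (3).** Reveal the tree. Then, for $j=1,\dots,J$ in turn, reveal the grains of the $j$th process that meet $E'\cap W_{j-1}$. These determine $E'\cap W_j$, and hence finally $\kappa|_{E'}$.

At step $j$ we observe a Poisson process. Per unit of $\nu_j$-mass, its divergence is

$$\bar\lambda_j\log\frac{\bar\lambda_j}{\lambda_j}+\lambda_j-\bar\lambda_j\le\frac{(\lambda_j-\bar\lambda_j)^2}{\lambda_j}\le16\,\bar p_j\theta_j^2.\tag{6.12}$$

By the chain rule, it suffices to prove that, for every tree,

$$\mathbf E_0\,\nu_j\{\Gamma\cap E'\cap W_{j-1}\ne\emptyset\}\le C/v_j(E).\tag{6.13}$$

Let $i_m$ be the largest $i$ with $\pi_i\ge2^{m(d+a)}$. The grains of $\Xi_m$ are unions of cubes of level $i_m$. If a set meets $h$ such cubes, the grains meeting it have $\nu_m$-mass at most $h$. So $\Xi_m$ avoids it with probability at least $(1-\bar p_m)^h$.

The left side of (6.13) can therefore only increase if $\Xi_m$ is replaced by a union of cubes of level $i_m$ kept independently with probability $\bar p_m$. Make this replacement for $m=1,\dots,j-1$ in turn, conditioning each time on all the other sets. Within a cube of level $n$, the set $\Gamma\cap W_{j-1}$ is now given by independent percolation on a finite tree.

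We use Lyons's theorem ([15]; see [3, Theorem 4.1]). For independent percolation on a finite rooted tree, the probability that some leaf is joined to the root is at most $2/\mathcal E$. Here $\mathcal E$ is the least energy of a probability measure on the leaves, for the kernel

$$1/\mathbf P(\text{the common part of the paths to the two leaves is kept}).$$

Take as leaves the cubes of level zero that meet $E'$, and add a root above the cube of level $n$. Two points share a cube of level $i_m$ exactly when $m\le\ell(\tau)$. Hence the kernel, multiplied by $\rho_j(\pi_n)$, equals

$$\rho_j(\tau)\big/\bar P_{\min(j-1,\ell(\tau))}\ \ge\ c\,\Phi_j(\tau),$$

by (6.8). Finally, $\Phi_j(\tau)$ vanishes between distinct cubes of level $n$, so the reciprocals of the least energies add over these cubes. The left side of (6.13) is thus at most $C$ divided by the least $\Phi_j(\tau)$-energy on $E'$. Inequality (6.7) completes the proof. ∎

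The ideal model does not have continuous paths. The next lemma repairs this.

**Lemma 6.3** *Let $\zeta>0$ and let $F\subset E$ be finite. There are fields $Z^\theta\in\mathcal Z_a^*$, indexed by admissible $\theta$, such that:*

(1) *$Z^\theta|_E$ is obtained from $\kappa|_{E'}$ by a randomization that does not depend on $\theta$;*

(2) *the density of $Z^\theta_x$ is uniformly within $\zeta$ of $f^\theta$;*

(3) *the law of $Z^\theta|_F$ is within $\zeta$ of the ideal law in total variation.*

**Proof.** *A small continuous noise.* Take a smooth, stationary, isotropic, standard Gaussian field whose covariance vanishes at distances at least one. Let $\xi$ have $d$ independent components, each distributed as the hyperbolic tangent of this field. The marginal density of $\xi$ is smooth and compactly supported.

For $\eta>0$, let $\omega_m$ be the density of $\eta2^{-m}\xi(0)$. Since $\pi(0+)=\infty$, we can choose $u_m$ strictly decreasing to zero with

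$$\pi(u_m)\ge2\|\omega_m\|_0\|\omega_m\|_a,$$

and with $u_1$ below all distances between distinct points of $F$. With independent copies $\xi^m$ of $\xi$, set

$$U_x=\eta\sum_{m\ge1}2^{-m}\xi^m(x/u_{m+1}).$$

The series converges uniformly, so $U$ is continuous. Its marginal density $\omega$ is smooth and compactly supported.

*Removing the jumps.* Let $0<\varepsilon\le\min(b_0,u_1/4)$. Take an independent homogeneous Poisson process in $\mathbb R^N$, and draw ideal observations at its points. Let $x^*$ be the point nearest to $x$, and let $d_1(x)\le d_2(x)$ be the distances from $x$ to the two nearest points. Put

$$\alpha(x)=\min\big\{1,\ M\,(\min(d_2(x),\varepsilon)-d_1(x))_+\big\}.$$

This continuous function depends only on the Poisson points in $B(x,\varepsilon)$. The probability $\delta=\mathbf P(\alpha(x)\ne1)$ is as small as we wish if first the intensity and then $M$ are large. Define

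$$Z^\theta_x=\alpha(x)Y_{x^*}+U_x,$$

with $U$ independent of everything else.

The $Y$'s are bounded, and $x^*$ is locally constant where $\alpha>0$. So $Z^\theta$ is continuous. It is stationary and isotropic, and it satisfies (1). Its marginal density is $(1-\delta)f^\theta*\omega$ plus $\delta$ times a mixture of translates of $\omega$. For $\eta$ and then $\delta$ small, this density satisfies (2) and has $\|\cdot\|_r$-norm at most $L$.

*Condition (2.1).* Let $u=|x-y|$. If $u_{m+1}<u\le u_m$, the $m$th terms of $U_x$ and $U_y$ are independent of each other and of all the remaining terms. Both the joint density and the product of the marginals are then mixtures of translates of $\omega_m\otimes\omega_m$. The left side of (2.1) is at most $2\|\omega_m\|_0\|\omega_m\|_a\le\pi(u)$.

If $u>u_1$, then $U_x,U_y$ are independent, and so are $\alpha(x),\alpha(y)$. Conditioning on the Poisson points gives

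$$g_{x,y}(z',z'')=\mathbf E\Big[\mathbf 1\{\alpha(x)\alpha(y)>0\}\iint g^\theta_{x^*,y^*}(w',w'')\,\omega(z'-\alpha(x)w')\,\omega(z''-\alpha(y)w'')\,dw'dw''\Big].$$

On the indicated event, $|x^*-y^*|\ge u/2$, so Lemma 6.2(2) bounds the norm of $g^\theta_{x^*,y^*}$ by $\pi(u)/2$. When $\alpha(x)=\alpha(y)=1$, convolution preserves this bound. The remaining event has probability at most $2\delta$, and $g^\theta$ is supported in $B(0,R_0)^2$. The left side of (2.1) is therefore at most

$$\pi(u)\big(\tfrac12+C\delta\|\omega\|_0\|\omega\|_a\big),$$

which is at most $\pi(u)$ for small $\delta$.

*Assertion (3).* Outside an event of probability at most $|F|(\delta+2N\varepsilon/b_0)$, every $x\in F$ has $\alpha(x)=1$ and shares its cube of level zero with $x^*$. The points $x^*$ are then distinct. So $(\alpha(x)Y_{x^*})_{x\in F}$ can be coupled with an ideal sample with this probability of error.

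The ideal law is a mixture of products of the finitely many densities $q_j$. Adding an independent noise of size $O(\eta)$ changes it in total variation by an amount tending to zero with $\eta$, uniformly in $\theta$. It remains to choose $\eta$, $(u_m)$, $\varepsilon$ and $\delta$, in that order. ∎

### Proof of the lower bound in Theorem 3.1

Put $V_J=\sum_{j=1}^Jv_j(E)$. Let $J\ge1$ be the least integer with $V_J\ge2^{-2rJ}$. We have $v_0\le1$ and $v_0\le2^av_1$. Evaluating the expression in (3.1) at $J-1$ therefore shows that its infimum is at most $C2^{-2rJ}$.

Take $\theta_j=c_12^{-rJ}v_j(E)/V_J$. By Lemma 6.2,

$$f^\theta(0)-f_0(0)=c_0c_12^{-rJ},\qquad\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_\theta)\le C\,2^{-2rJ}/V_J\le C.$$

Lemma 6.3 gives two fields in $\mathcal Z_a^*$ whose densities at zero differ by at least $c_0c_12^{-rJ}/2$. The divergence between their restrictions to $E$ is at most $C$. Any test between them has an error probability of at least $e^{-C}/4$ under one of the two [18, Theorem 2.2]. Hence every estimator has risk at least $c2^{-2rJ}$ under one of them. ∎

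### Proof of the lower bound in Theorem 3.2

Now let $J\ge1$ be the least integer with $e(k_1+\dots+k_J,E)\ge2^{-2rJ}$. As above, the right side of (3.2) is at most $C2^{-2rJ}$.

Fix an estimator (2.4). It is bounded, so letting $\zeta\to0$ in Lemma 6.3 shows that its maximal risk over $\mathcal Z_a^*$ is at least its risk in any admissible ideal model.

Let $\theta$ have the single nonzero coordinate $\theta_m=c_12^{-rJ}$. The biases under $\theta$ and under $0$ differ by $c_12^{-rJ}(\int\varphi\psi_m-c_0)$. If $\int\varphi\psi_m\le c_0/2$ for some $m\le J$, one of the squared biases is at least $c2^{-2rJ}$, and we are done.

Otherwise, take $\theta=0$. The variance of $\tilde f$ is at least that of its conditional mean given the labels and the tree. By (6.11),

$$\operatorname{Var}\tilde f\ge\mathbf E\sum_{m=1}^J\Big(\int\varphi\psi_m\Big)^2\sum_{x,y}w(x)w(y)\Delta_m(x,y).$$

Since $\Delta_m$ is nondecreasing in $\tau$ and vanishes at $\tau=0$, the inner sum is a combination of the squares $w(Q)^2$ with nonnegative coefficients, where $Q$ runs over the cubes of the tree.

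There is a probability measure $\mu$ on $F$ with $\mu(Q)\le w(Q)_+$ for every such cube. To construct it, divide unit mass among the cubes of level $n$ in proportion to $w(Q)_+$, and repeat within each cube down to level zero. The inequality persists because the positive parts of the children sum to at least that of the parent.

Replacing $w$ by $\mu$ does not increase any of the inner sums. By (6.10) and (6.7),

$$\operatorname{Var}\tilde f\ge c\,\mathbf E\sum_{m=1}^JI_m(\mu)\ge c\,e(k_1+\dots+k_J,E)\ge c2^{-2rJ}.\qquad∎$$

### Proof of Proposition 3.1

When $a=0$, the covariance of $K_J(z-Z_x)$ and $K_J(z-Z_y)$ is at most $Ck_J(|x-y|)$. This gives the upper bound with a weighted kernel estimator.

For the lower bound, let $J\ge1$ be the least integer with $v_J(E)\ge2^{-2rJ}$. The infimum in the statement is then at most $C2^{-2rJ}$. Keep the same tree, but use a single random set $\Xi$, built from

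$$\rho(t)=2^{-Jd}\Phi_J(t),\qquad p=\bar P_J(1+\theta),\qquad\theta\in\{0,c_12^{-rJ}\}.$$

Use the density $q_1=f_J/\bar P_J$ on $\Xi$, and $q_0=(f_0-f_J)/(1-\bar P_J)$ off $\Xi$.

The ideal marginal is $f_0+\theta\psi^*$, where $\psi^*=\bar P_J(q_1-q_0)$. Here $\psi^*(0)=c_0$, $\|\psi^*\|_0\le C$ and $\|\psi^*\|_r\le C2^{rJ}$. Given the tree, the centred pair density is $(\beta-1)(1+\theta)^2\psi^*\otimes\psi^*$, with $0\le\beta-1\le\rho(\tau)/p\le C\tau$. So parts (1) and (2) of Lemma 6.2 hold for this model.

Lyons's theorem and (6.7) bound the mass of the grains meeting $E'$ by $C2^{Jd}/v_J(E)$. By (6.12), the divergence is at most $C\theta^2/v_J(E)\le C$. The proof of Lemma 6.3 applies unchanged, and the two-point bound gives $R(E)\ge c2^{-2rJ}$. ∎

### Proof of Corollary 3.1

Put $s=2^{-j/H}$ and take $\mathcal N=\mathcal N(E,s)$ points of $E$ at mutual distances at least $s$. The balls of radius $s$ around them cover $E$, so $A_{2s}(\mu)\ge1/\mathcal N$ for every probability measure $\mu$ on $E$. Since $k_j\ge c2^{jd}$ on $[0,2s]$, we get $v_j(E)\ge c2^{jd}/\mathcal N$.

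Conversely, let $\mu$ be uniform on these points. The open balls of radius $s/2$ around them are disjoint. Comparison with an integral gives

$$\mathcal N\,I_j(\mu)\le2^{jd}+C2^{-ja}s^{-N}\int_{s/4}^\infty u^{N-1}\pi(u)\,du\le C2^{jd},\tag{6.14}$$

because $H(d+a)>N$ and $\gamma>N$. Now apply Theorem 3.1. ∎

### Proof of Theorem 4.1

Both risks are at least $cv_0(E_T)$. Since $E_T$ lies in a cube of side $T$, (6.1) gives

$$v_0(E_T)\ge cT^{-N}\int_0^Tu^{N-1}\min(1,\pi(u))\,du.$$

The integral condition is therefore necessary. Assume from now on that it holds.

For bounded nonincreasing $k$, we claim that

$$e(k,S)\le T^Ne(k,E_T)\le C\Big(e(k,S)+\int_1^\infty u^{N-1}k(u)\,du\Big).\tag{6.15}$$

For the first inequality, split a measure on $E_T$ among the $T^N$ translates of $S$ and discard the cross terms. The squares of the masses of the pieces sum to at least $T^{-N}$. For the second, average the translates of one measure on $S$. Lemma 6.1(3) handles pairs of translates at bounded distance, and comparison with the integral handles the others.

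For $k=k_j$, the integral in (6.15) is $O(2^{-ja})$, which is summable in $j$. Hence (3.1) gives $R(E_T)=O(T^{-N})$ when $\sum_jv_j(S)$ converges. When the series diverges,

$$T^NR(E_T)\ge c\inf_J\Big\{T^N2^{-2rJ}+\sum_{j\le J}v_j(S)\Big\}\longrightarrow\infty.$$

This proves (1).

Write $k^{(J)}=k_0+\dots+k_J$. The same argument shows that $R^{\rm ker}(E_T)=O(T^{-N})$ if and only if $\sup_Je(k^{(J)},S)<\infty$. By (3.3), a measure as in (2) makes this supremum finite.

Conversely, take measures on $S$ with bounded $k^{(J)}$-energies, and let $\mu$ be a weak limit point as $J\to\infty$. For each fixed $J$, the function $u\mapsto k^{(J)}(u+)$ is lower semicontinuous and lies between $k^{(J)}(2u)$ and $k^{(J)}(u)$. With Lemma 6.1(3), this gives $\sup_JI_{k^{(J)}}(\mu)<\infty$. By monotone convergence and (3.3), $\mu$ has finite energy for $\min(\pi,\pi^{d/(d+a)})$. This kernel differs from $\pi^{d/(d+a)}$ by at most one. ∎

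### Proof of Corollary 5.1

If $E\subset[0,T]^N$ has $n^N$ points, then $R(E)\ge R([0,T]^N)$. The diagonal terms give $v_J(E)\ge2^{Jd}n^{-N}$, so Theorem 3.1 also yields $R(E)\ge cn^{-2rN/(2r+d)}$.

For the uniform measure $\mu$ on $G$, monotonicity and (6.1) give

$$I_j(\mu)\le n^{-N}\Big(2^{jd}+C\sum_{i=1}^ni^{N-1}k_j(i\delta)\Big)\le2^{jd}n^{-N}+Cv_j([0,T]^N).$$

Let $J_1$ nearly minimize (3.1) for the cube, and let $2^{J_2}\asymp n^{N/(2r+d)}$. Taking $J=\min(J_1,J_2)$ in (3.2) gives the upper bound. ∎

### Proof of Corollary 5.2

For $s\le1$, we have $\mathcal N(E_1,s)=M$ and $\mathcal N(E_2,s)\asymp Vs^{-N}$. Corollary 3.1 gives the orders of $R(E_1)$ and $R(E_2)$, as well as

$$v_j(E_1\cup E_2)\asymp\min\big(2^{jd}/M,\ 2^{-j(N/H-d)}/V\big).$$

The right side increases and then decreases geometrically. Its maximum has order $v^*=M^{-1}(M/V)^{Hd/N}$. Its sum up to $J$ therefore has order $\min(2^{Jd}/M,v^*)$, and (3.1) gives the formula for $R(E_1\cup E_2)$.

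Any probability measure $\mu$ on the union gives mass at least $1/2$ to $E_1$ or to $E_2$. In the first case $I_J(\mu)\ge2^{Jd}/(4M)$, and in the second $I_0(\mu)\ge c/V$. Theorem 3.2 gives the lower bound for $R^{\rm ker}$.

For the upper bound, use the uniform measure on $E_1$ or on $E_2$. By (6.14) and (6.1), the sum $\sum_{j\le J}I_j$ is then at most $C2^{Jd}/M$ or $C/V$, respectively. ∎
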